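# All-Pairs Reliability and Clustering of Uncertain Graphs in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that all pairwise connection probabilities of an undirected uncertain graph can be computed implicitly, up to any fixed additive error, in almost-linear time. Up to that error, this attains the known guarantees for the $k$-median and $k$-center problems in almost-linear time for every $k$. We also give an additive approximation scheme for $k$-center that runs in near-linear time for fixed $k$. The key step is a uniqueness theorem for large components that holds in every uncertain graph.

## 1 Introduction

In many networks each edge is known to exist only with some probability. The basic similarity measure in such an *uncertain graph* is the probability that two nodes are connected, also called their two-terminal reliability.

Ceccarello et al. [6] introduced the $k$-median and $k$-center problems for this measure. They ask for $k$ centers that maximize the average, respectively the minimum, probability that a node is connected to its center. Han [13] and Han et al. [14] gave a $(1-1/e)$-approximation for $k$-median. For $k$-center, the value $\mathrm{OPT}^2$ is attainable with $k$ centers [6, 13], and $(1-\epsilon)\mathrm{OPT}$ with $O(k\log(n/\epsilon))$ centers [13].

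The main aim of this work has been to scale to large graphs. However, these algorithms compare nodes with centers one pair at a time. They take $\Omega(nk)$ time in the worst case, which is quadratic when there are many clusters. The same obstacle appears in reliability search [20]. The recent algorithm of Feng, Fu and Guo [11] achieves relative error, but takes $\tilde O(m+n^2)$ time for one pair.

Better use of the sampled partitions is unlikely to remove this obstacle. The components of a random sample form a locality-sensitive hash [18], but the resulting exponent tends to 2 as the error tends to 0. For general random partitions, assigning nodes to centers includes the approximate bichromatic closest pair problem in Hamming space. Under the Strong Exponential Time Hypothesis, that problem admits no exponent below 2 that is independent of the error [21]. A faster algorithm must therefore use a property special to graphs with independent edges. We identify such a property.

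**Contributions.** Fix $\epsilon>0$. We call a running time *almost-linear* if it is $(m+n)\,n^{O(1/\log\log n)}$, where the constant depends on $\epsilon$.

(1) For connection probabilities: in almost-linear time we give each node a label of size $n^{o(1)}$, consisting of weights on "hubs". Every connection probability is within $\epsilon$ of the largest product of the two weights on a common hub (Theorem 1).

(2) For the $k$-median problem: we achieve $(1-1/e)\mathrm{OPT}-\epsilon$ in almost-linear time for every $k$ (Theorem 6).

(3) For the $k$-center problem: in almost-linear time we achieve $\mathrm{OPT}^2-\epsilon$ with $k$ centers, and $\mathrm{OPT}-\epsilon$ with $O(k\log n)$ centers (Theorem 7). We also achieve $\mathrm{OPT}-\epsilon$ with exactly $k$ centers in time $f(k,\epsilon)(m+n)\log n$, where enumeration takes $n^{\Theta(k)}$ (Theorem 9).

These results rest on Theorem 4: if many nodes have nearly equal pairwise connection probabilities, then it is unlikely that two different components each contain a constant fraction of them. The closest earlier uniqueness theorems assume expansion [2], or transitivity and supercriticality [8]. Ours assumes nothing else about the graph and does not perturb the edge probabilities.

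Its proof builds on a path-selection method of Feng [10], which we know from the account in [12, Section 2]. Appendix A specifies what we take from it. Hub labels originate in shortest-path indexing [7], and our use of tree splitting with the BK inequality follows Hutchcroft [17].

Our errors are additive, so they give approximation ratios when OPT is at least a constant. The dependence on $\epsilon$ is very large, and we do not claim that the algorithms are practical.

## 2 Preliminaries

### 2.1 Problem Definitions

An uncertain graph is an undirected graph $G=(V,E)$ with $n$ nodes, $m$ edges and probabilities $p(e)$. A *sample* $R$ keeps each edge $e$ independently with probability $p(e)$. We write $K_v$ for the node set of the component of $v$ in $R$. We write $u\sim v$ if $u\in K_v$, and $v\sim S$ if $K_v$ meets $S$.

A $k$-clustering consists of $k$ centers and an assignment $v\mapsto c(v)$ that sends each center to itself. Its $k$-median value is $\frac1n\sum_v\Pr[v\sim c(v)]$, and its $k$-center value is $\min_v\Pr[v\sim c(v)]$. The optimal values are $\mathrm{OPT}^m_k$ and $\mathrm{OPT}^c_k$.

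Arithmetic operations and sampling one edge take unit time. All our algorithms succeed with probability $1-O(1/n)$.

### 2.2 A Normal Form

Replace each node $v$ by a path of $\deg(v)+1$ new nodes, joined by edges of probability 1. Move the edges at $v$ to distinct nodes of this path, and attach $v$ to the remaining one by an edge of probability 1. This preserves all connections within $V$ and gives a graph of size $O(m+n)$.

From now on, *the graph is simple with maximum degree 3, and every node of $V$ is a leaf*. The symbol $V$ still denotes the $n$ original nodes.

## 3 Computing All Connection Probabilities

A *label* of $v$ is a list of hubs $x$ with weights $\ell_v(x)\in[0,1]$. Unlisted hubs have weight 0. Define
$$\widetilde P(u,v)=\max_x \ell_u(x)\,\ell_v(x).$$

**Theorem 1.** *Let $\epsilon\in(0,1/2]$ and $\rho\in(0,1]$. There is $\Lambda=2^{(1/\epsilon)^{O(1/\rho)}}$ such that, in time $\Lambda(m+n)n^\rho$, we can compute labels of size at most $\Lambda n^\rho$ satisfying*
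$$|\widetilde P(u,v)-\Pr[u\sim v]|\le\epsilon\qquad\text{for all }u,v\in V.$$

For fixed $\epsilon$, take $\rho=C/\log\log n$ with $C$ large. Then $\Lambda\le 2^{\sqrt{\log n}}$, the time is almost-linear, and the labels have size $n^{O(1/\log\log n)}$.

### 3.1 Hubs

Single nodes do not suffice as hubs, since two nodes may be connected through a giant component in which no particular node matters. Our hubs are pairs $(F,h)$, where $F\subseteq V$ and $h\ge1$ is an integer. A component is *heavy* if it contains at least $h$ nodes of $F$. Define
$$a_F(v)=\Pr[K_v\text{ is heavy}],\qquad \mathrm{def}(F)=\Pr[\text{at least two components are heavy}].$$
We call $\mathrm{def}(F)$ the *defect* of the hub.

Fix a spanning forest of each sample by any deterministic linear-time rule. A *branch* is a tree of this forest, or one of the two parts obtained by deleting an edge from such a tree. A branch is *light* if it contains fewer than $2h$ nodes of $F$.

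**Lemma 2.** *Two branches of one tree are nested, are disjoint, or together cover the tree. Hence every family of branches of a tree has a subfamily with the same union that is pairwise disjoint or has two members.*

*Proof.* Deleting two edges leaves three parts in a row, which gives the first claim. For the second, keep two members that cover the tree if such members exist, and keep the maximal members otherwise. ∎

**Lemma 3.** *For all $u,v\in V$,*
$$\Pr[u\sim v]\ge a_F(u)a_F(v)-\mathrm{def}(F).\tag{1}$$
*If $h\ge2$, then also*
$$\Pr[u\sim v]\le a_F(u)a_F(v)+\Pr[u,v\text{ lie in a common light branch}].\tag{2}$$

*Proof.* By Harris's inequality (Lemma A.1), $K_u$ and $K_v$ are both heavy with probability at least $a_F(u)a_F(v)$. This gives (1).

For (2), suppose that $u\sim v$ and that no light branch contains both. Then $u\ne v$, because a leaf is a light branch. Also, their tree contains at least $2h$ nodes of $F$. Let $v=x_0,\dots,x_l=u$ be the tree path, and let $f_i$ count the nodes of $F$ on $v$'s side of the edge $x_ix_{i+1}$. Then $f_0<h\le f_{l-1}$.

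Take the least $i$ with $f_i\ge h$. The node $x_i$ is not a leaf, so $x_i\notin F$. Since $f_i>f_{i-1}$, it has a third tree edge. Deleting that edge leaves a branch that contains $u$ and $v$, and hence at least $2h$ nodes of $F$. As $f_{i-1}<h$, more than $h$ of them lie on $u$'s side of $x_ix_{i+1}$.

Thus the two sides of this edge are disjoint witnesses that $K_u$ and $K_v$ are heavy. The BK inequality gives (2). ∎

### 3.2 Hubs with Small Defect

Call $F\subseteq V$ with $|F|=N$ *flat* if the numbers $\Pr[u\sim v]$, for distinct $u,v\in F$, all lie in an interval of length $1/N$. Flat sets are abundant. Ramsey's theorem with $N$ colors shows that, for $N\ge2$,

$(\ast)$ any $N^{Ns}$ nodes include $s$ nodes whose pairwise connection probabilities lie in an interval of length $1/N$.

**Theorem 4.** *If $F$ is flat, $|F|=N$ and $2\le h\le N$, then*
$$\mathrm{def}(F)\le 3\,(N/h)^4\,N^{-1/330}.$$

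The proof, in Appendix B.1, has two steps. First we show that a typical path of a random depth-first search meets the heavy components of an *independent* sample. Then we transfer this conclusion to the sample that contains the path.

### 3.3 The Labeling Algorithm

The algorithm works recursively on *blocks* $B\subseteq V$. A bounded number of hubs will settle every pair in a block, except for pairs that have a constant chance of landing together in a much smaller block. We set
$$\delta=\frac1{\lceil 6/\epsilon\rceil},\qquad \beta=\frac1{2\lceil(2/\delta)^{2/\rho}\rceil},\qquad \mu=\frac{\beta^2\delta}{16},$$
$$N=\Big(\frac3{\delta\mu^4}\Big)^{330},\qquad h=\mu N,\qquad w=\frac{4N^{N(N+1)}}\beta .$$
By Theorem 4, every flat set of size $N$ has defect at most $\delta$.

Let $|B|\ge2w/\beta$. A branch is *large* if it contains more than $\beta|B|$ nodes of $B$. Each sample partitions $B$ into *pieces* as follows.

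- If a tree contains at most $2\beta|B|$ nodes of $B$, these nodes form one piece.
- In any other tree, the pieces are the nonempty intersections of $B$ with the maximal branches that are not large. They are disjoint by Lemma 2.

Every piece has size at most $2\beta|B|$. Two nodes of $B$ in a common branch that is not large lie in the same piece.

Let $\mathrm{sp}_F(v)$ be the probability that $v$ lies in a branch that is both light and large. By (2), for $u,v\in B$,
$$\Pr[u\sim v]\le a_F(u)a_F(v)+\mathrm{sp}_F(v)+\Pr[u,v\text{ lie in the same piece}].\tag{3}$$
We say that $L\subseteq B$ *serves* $v$ if some $F\subseteq L$ of size $N$ has $\mathrm{def}(F)\le\delta$ and $\mathrm{sp}_F(v)\le\delta$.

**Lemma 5.** *If $L$ is a uniformly random $w$-subset of $B$, then the expected number of nodes of $B$ that it does not serve is at most $\beta|B|$.*

This leads to Algorithm 1. Hats denote empirical frequencies in the sample set $\mathcal R$, and $D=\lceil\log n/\log(1/(2\beta))\rceil$. Every hub gets a new name when it is created. Lemma 5 and Theorem 1 are proved in Appendices B.2 and B.3.

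**Algorithm 1: BuildLabels**

1. Give each node a private hub of weight 1.
2. Perform $\lceil4(2/\delta)^D\ln n\rceil$ independent runs. Each run starts with the single block $V$ and has $D$ rounds.
3. In each round, draw a fresh sample set $\mathcal R$ and one further sample $R^*$. Apply Step 4 or Step 5 to every current block $B$.
4. If $|B|<2w/\beta$, create the hub $(\{v\},1)$ for each $v\in B$, with weight $\hat a_{\{v\}}(u)$ for every $u\in B$. This block has no successors.
5. Otherwise:
   - Choose a uniformly random $w$-subset $L\subseteq B$.
   - For each $N$-subset $F\subseteq L$ with $\widehat{\mathrm{def}}(F)\le2\delta$, create the hub $(F,h)$, with weight $\hat a_F(u)$ for every $u\in B$.
   - Let $B_0$ consist of the $v\in B$ for which none of these hubs has $\widehat{\mathrm{sp}}_F(v)\le2\delta$.
   - Toss a fair coin. On heads, pass the pieces of $B$ in $R^*$ to the next round. On tails, pass $B_0$, provided that $|B_0|\le2\beta|B|$.

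## 4 Solving the $k$-Median Problem

Let $\lambda$ be the maximum label size. The labels solve the assignment problem directly. Given centers $C$, each hub records the center of largest weight on it, and each node takes the best center recorded at its own hubs. This maximizes $\widetilde P(c,v)$ over $c\in C$ for all $v$, in total time $O(n\lambda)$.

To choose the centers, we combine the threshold greedy method [3] with the union estimator of [19].

**Theorem 6.** *For fixed $\epsilon>0$ and every $k$, a $k$-clustering of $k$-median value at least $(1-1/e)\mathrm{OPT}^m_k-\epsilon$ can be found in almost-linear time.*

*Proof.* Assume $\epsilon\le1/6$, and put $J=\lceil1/\epsilon\rceil$. Round the weights down to multiples of $1/J$, so that $\widetilde P$ has error at most $3\epsilon$. Let $U=V\times\{1,\dots,J^2\}$, and say that $c$ covers $(v,j)$ if $\widetilde P(c,v)\ge j/J^2$. A set $C$ then covers exactly $J^2\sum_v\max_{c\in C}\widetilde P(c,v)$ elements.

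For each hub $x$ and each $i\le J$, keep an array of the uncovered elements $(v,j)$ with $\ell_v(x)\,i/J\ge j/J^2$. An element lies in at most $\lambda J$ arrays, so all insertions and deletions cost $O(n\lambda J^3)$.

The marginal gain of $c$ is the size of a union of at most $\lambda$ arrays. To estimate it, draw a uniform entry of their concatenation, and divide the total length by the number of these arrays that contain the entry. This estimate is unbiased and is at most $\lambda$ times its mean. Hence $O(\lambda\epsilon^{-2}\log n)$ draws give relative error $\epsilon$ with high probability.

Now let $d=|U|,(1-\epsilon)|U|,\dots$, ending with the first value below $1/2$. For each $d$, scan the nodes and add every node whose estimated gain is at least $d$. Stop when there are $k$ centers.

A node added at threshold $d$ has gain at least $d/(1+\epsilon)$. At that moment all gains are at most $d/(1-\epsilon)^2$, since they only decrease after the previous scan. So each step achieves at least $1-3\epsilon$ times the best gain. If the scans end with fewer than $k$ centers, all gains are zero, and we add arbitrary centers.

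The usual greedy analysis gives coverage at least $1-e^{-(1-3\epsilon)}\ge1-1/e-3\epsilon$ times the optimum. The clustering therefore has value at least $(1-1/e)\mathrm{OPT}^m_k-9\epsilon$. The time is $n\cdot\mathrm{poly}(\lambda,1/\epsilon,\log n)$. Rescaling $\epsilon$ completes the proof. ∎

## 5 Solving the $k$-Center Problem

### 5.1 Algorithms for Arbitrary $k$

**Theorem 7.** *For fixed $\epsilon>0$ and every $k$, we can find in almost-linear time*

*(a) a $k$-clustering of $k$-center value at least $(\mathrm{OPT}^c_k)^2-\epsilon$;*

*(b) a clustering with $O(k\log n)$ centers and $k$-center value at least $\mathrm{OPT}^c_k-\epsilon$.*

*Proof.* (a) We use the threshold method [16, 6]. Given $\tau$, scan the nodes, and make $v$ a center if $\widetilde P(c,v)<\tau$ for all current centers $c$. With the hub records of Section 4, this takes $O(n\lambda)$ time.

By Harris's inequality, two nodes of one optimal cluster are connected with probability at least $(\mathrm{OPT}^c_k)^2$. So at most $k$ centers are chosen when $\tau\le(\mathrm{OPT}^c_k)^2-\epsilon$. Use the largest multiple $\tau$ of $\epsilon$ in $[0,1]$ for which at most $k$ are chosen, and add arbitrary centers if needed. The value is at least $(\mathrm{OPT}^c_k)^2-3\epsilon$.

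(b) For each $j$, run the greedy method of Theorem 6 on $V\times\{j\}$, with a budget of $\lfloor2k\ln n\rfloor+1$ centers. If $j/J^2\le\mathrm{OPT}^c_k-3\epsilon$, then $k$ nodes cover this set. Each step then covers at least a $1/(2k)$ fraction of what remains, so the budget suffices. The largest successful $j$ gives value at least $\mathrm{OPT}^c_k-7\epsilon$. If no $j$ succeeds, this bound is trivial.

In both parts, rescale $\epsilon$. ∎

### 5.2 An Approximation Scheme with Exactly $k$ Centers

Theorem 4 also limits how often a candidate center can serve all earlier requests and still fail a new one. This is an additive analogue of bounded scatter dimension [1], and we use it in the branching scheme of [9, 1].

**Lemma 8.** *Let $1/\delta\ge2$ be an integer. There is $\Delta=2^{\mathrm{poly}(1/\delta)}$ such that no uncertain graph has nodes $c_1,v_1,\dots,c_\Delta,v_\Delta\in V$ and a number $\tau$ with*
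$$\Pr[c_j\sim v_i]\ge\tau\ \text{ for all }i<j,\qquad \Pr[c_j\sim v_j]<\tau-3\delta\ \text{ for all }j.$$

The proof is in Appendix B.4.

**Theorem 9.** *A $k$-clustering of $k$-center value at least $\mathrm{OPT}^c_k-\epsilon$ can be found in time $(2k)^{k\cdot2^{\mathrm{poly}(1/\epsilon)}}(m+n)\log n$.*

*Proof.* Let $\delta=1/\lceil8/\epsilon\rceil$. Store the components of $O(\delta^{-2}\log n)$ samples. They provide, on demand, estimates $\hat P(u,v)$ that are within $\delta$ for all pairs.

For each multiple $\tau$ of $\delta$ in $[0,1]$, start with empty request sets $A_1,\dots,A_k$ and search as follows.

1. For each $i$, choose $c_i$ with $\hat P(c_i,v)\ge\tau$ for all $v\in A_i$. Backtrack if this is impossible.
2. If every $v$ has $\max_i\hat P(c_i,v)\ge\tau-5\delta$, report these centers.
3. Otherwise take a violating $v$, try all $k$ ways of adding it to one request set, and return to Step 1.

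The successive centers and new requests of one index $i$ satisfy the inequalities of Lemma 8 with threshold $\tau-\delta$. So the search has depth less than $k\Delta$, which gives the time bound.

Suppose $\tau\le\mathrm{OPT}^c_k-\delta$. The search path that follows an optimal assignment never fails in Step 1, so it ends with a report. Reported centers have value at least $\tau-6\delta$. The largest successful $\tau$ thus gives value at least $\mathrm{OPT}^c_k-8\delta$. If some centers coincide, add arbitrary ones. ∎

## 6 Conclusion

Up to any fixed additive error, the connection probabilities of an undirected uncertain graph have a max-product representation that can be built in almost-linear time. This removes the quadratic cost from $k$-median and $k$-center clustering. We leave open whether the running time can also be made polynomial in $1/\epsilon$.

## Appendix A: Missing Lemmas

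**Lemma A.1 (known inequalities).** *The following hold in any finite uncertain graph.*

*(Harris [15]) Two increasing functions of the sample are nonnegatively correlated, as are two decreasing functions.*

*(BK [5]) The probability that two increasing events have edge-disjoint witnesses is at most the product of their probabilities.*

*(BHK [4]) Let $f$ and $g$ be increasing functions of the edge sets of the components of $r$ and $s$, respectively. Given $r\not\sim s$, they are nonpositively correlated.*

The next two lemmas concern an arbitrary finite uncertain multigraph, a node set $S$ and a node $t\notin S$. Define
$$W(R)=\prod_{K:\,K\cap S\ne\emptyset}2^{\,1-|K\cap S|},\qquad Q[\mathcal E]=\frac{\mathbb E[W;\mathcal E]}{\mathbb E W},$$
where $K$ ranges over the components of $R$. Adding an edge multiplies $W$ by $1$ or $1/2$.

The random path of Lemma A.4, the two-color description of its conditional law, and the application of BHK to the colors are adapted from Feng [10]; see [12, Lemma 2.1]. Feng proves a bound of the form $Q[t\not\sim S]\le\Pr[t\not\sim S]^{1/3}$. We need a version for arbitrary events about $K_t$, and a lower bound for reaching a specified part of $S$. We prove both in full.

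**Lemma A.2.** *If $\mathcal E$ is determined by $K_t$ and implies $t\not\sim S$, then $Q[\mathcal E]\le\Pr[\mathcal E]^{1/11}$.*

*Proof.* For a node set $C$ disjoint from $S$, let $Z(C)$ be the mean of $W$ in the graph with $C$ deleted. On $\{t\not\sim S\}$ we have $\mathbb E[W\mid K_t]=Z(K_t)$. Put
$$z=\mathbb E[W;t\not\sim S],\qquad q=z+\tfrac12\mathbb E[W;t\sim S],\qquad M=\mathbb E[Z(K_t)^{11/10};t\not\sim S].$$
We claim that
$$M\le z^{1/2}q^{3/5}.\tag{4}$$
Since $z\le q\le\mathbb EW$, this gives $M\le(\mathbb EW)^{11/10}$. The lemma then follows from Hölder's inequality, $\mathbb E[Z(K_t);\mathcal E]\le M^{10/11}\Pr[\mathcal E]^{1/11}$.

We prove (4) by induction on the number of edges, discarding loops. If $t$ is isolated, equality holds. Otherwise take an edge $e=ty$ and vary $p=p(e)$. The quantities $z$, $q$ and $M$ are affine in $p$; for $M$, note that $Z(C)$ does not depend on $p$ when $t\in C$.

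At $p=0$, (4) follows by deleting $e$. At $p=1$, it is trivial if $y\in S$, and otherwise it follows by contracting $e$. It therefore suffices to show that $\Psi=z^{1/2}q^{3/5}$ is concave in $p$. We may assume $z>0$ at $p=0$, since otherwise $M\equiv0$.

Take a sample without $e$. Color $t$ red, and color the nodes of $S$ red or blue independently and uniformly. Let $\mathcal C$ be the event that no component contains both colors, and let $\mathcal B$ be the event that $K_y$ contains a blue node. The values of $q$ and $z$ at $p=0$ are $q_0=\Pr[\mathcal C]$ and $z_0=\Pr[\mathcal C,\,t\not\sim S]$.

Adding $e$ destroys $\mathcal C$ exactly when $\mathcal B$ holds. It destroys $\mathcal C\cap\{t\not\sim S\}$ exactly when $y\sim S$. Hence $q=q_0(1-p\kappa)$ and $z=z_0(1-p\zeta)$, where
$$\kappa=\Pr[\mathcal B\mid\mathcal C],\qquad\zeta=\Pr[y\sim S\mid\mathcal C,\,t\not\sim S].$$
We next show that
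$$\kappa\le\Pr[\mathcal B\mid\mathcal C,\,t\not\sim S]\le\zeta/2.\tag{5}$$
Given the sample and $\mathcal C$, a component meeting $S$ is blue with probability at most $1/2$. This gives the second inequality.

For the first, add two nodes $r$ and $s$. Join $r$ to $t$ with probability 1, and join each node of $S$ to each of $r,s$ with probability $\theta<1$. Condition on $r\not\sim s$. No node of $S$ can have both of its new edges, and having neither has weight $(1-\theta)/\theta$ relative to having a specified one. So as $\theta\to1$ we obtain the colored sample conditioned on $\mathcal C$.

The event that $t$ reaches $S$ by old edges is increasing in the edge set of $r$'s component. The event $y\sim s$ is increasing in the edge set of $s$'s component. BHK now gives the first inequality in (5).

Finally, for $p<1$ let $x=\zeta/(1-p\zeta)$ and $x'=\kappa/(1-p\kappa)$. By (5), $0\le x'\le x/2$. Therefore
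$$\frac{\Psi''}{\Psi}=\Big(\frac x2+\frac{3x'}5\Big)^2-\frac{x^2}2-\frac{3x'^2}5=-\frac{x^2}4+\frac{3xx'}5-\frac{6x'^2}{25}\le-\frac{x^2}{100},$$
since the expression increases with $x'$ on $[0,x/2]$. Thus $\Psi$ is concave. ∎

**Lemma A.3.** *Let $S$ be the disjoint union of $S_1$ and $S_2$. If $\Pr[t\sim S_2,\ t\not\sim S_1]\ge c>0$, then $Q[t\sim S_2]\ge(c/4)^{13}$.*

*Proof.* Explore the component of $t$ one edge at a time, always testing an edge incident to the part already found. Let $\mathcal F_i$ be the history after $i$ tests. Put $r_i=\Pr[t\not\sim S\mid\mathcal F_i]$ and $r=(c/4)^{11}$. Stop at the first time $T$ at which $r_T\le r$ or the exploration is complete. Define
$$\mathcal G=\{r_T\le r\ \text{ and }\ \Pr[t\not\sim S_1\mid\mathcal F_T]\ge c/2\}.$$
If $t\sim S$, then $r_T\le r$. Hence $c\le\Pr[r_T\le r,\ t\not\sim S_1]\le\Pr[\mathcal G]+c/2$, and so $\Pr[\mathcal G]\ge c/2$.

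As $W$ is decreasing, $Z(C)\ge\mathbb EW$ for every $C$ disjoint from $S$. It follows that
$$\mathbb E[W\mid\mathcal F_i]\ge\mathbb E[Z(K_t);t\not\sim S\mid\mathcal F_i]\ge r_i\,\mathbb EW.$$
One test lowers $\mathbb E[W\mid\mathcal F_i]$ by at most a factor 2, and $r_i>r$ for $i<T$. Thus $\mathbb E[W\mid\mathcal F_T]\ge(r/2)\,\mathbb EW$, also when $T=0$. This gives $Q[\mathcal G]\ge rc/4$.

Fix a history in $\mathcal G$. If it has reached $S$, then $Q[t\not\sim S\mid\mathcal F_T]=0$. Otherwise contract the edges found present and delete those found absent. Lemma A.2 in the resulting graph gives $Q[t\not\sim S\mid\mathcal F_T]\le r^{1/11}=c/4$.

On the other hand, Harris's inequality gives $Q[t\not\sim S_1\mid\mathcal F_T]\ge\Pr[t\not\sim S_1\mid\mathcal F_T]\ge c/2$. So $Q[t\sim S_2\mid\mathcal F_T]\ge c/4$ on $\mathcal G$, and $Q[t\sim S_2]\ge r(c/4)^2$. ∎

We return to a graph in normal form. Run depth-first search in the sample from a leaf $a$. At each new node, try the at most two further edges in uniformly random order. For $u\sim a$, let $\Gamma_u$ be the path from $a$ to $u$ in the search tree.

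**Lemma A.4.** *Let $u\ne a$ be a leaf, and let $\gamma=(x_0,\dots,x_l)$ be a possible value of $\Gamma_u$. Let $S$ be its node set, and let $G'$ be the graph with the edges of $\gamma$ removed. Given $\Gamma_u=\gamma$:*

*(a) the sample restricted to $G'$ has law $Q$;*

*(b) any node $b\notin S$ that is connected to $x_j$ in this restricted sample is a descendant of $x_j$ in the search tree.*

*Proof.* Fix a sample containing $\gamma$. Components below are those of its restriction to $G'$, where nodes of $S$ have degree at most 1. Call $x_i$ *early* if its component contains some $x_j$ with $j>i$. There are $\sum_K(|K\cap S|-1)$ early nodes, the sum being over components that meet $S$.

Suppose the search has just reached $x_i$ along $\gamma$. Suppose also that, apart from $x_0,\dots,x_i$, it has visited only components whose nodes in $S$ all precede $x_i$. There are three cases.

- If $x_i$ is not early, either order leads to $x_{i+1}$ along $\gamma$ and preserves this property.
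- If $x_i$ is early and the edge of $\gamma$ is tried first, the same holds.
- If $x_i$ is early and its third edge is tried first, that edge starts a path of unvisited nodes to a later $x_j$ and on to $u$. Then $u$ is discovered below that edge, so $\Gamma_u\ne\gamma$.

Thus $\Gamma_u=\gamma$ exactly when the edge of $\gamma$ is tried first at every early node. This has probability $W$, which proves (a).

For (b), consider the last node of $\gamma$ in the component of $b$. When the search reaches it, a path of unvisited nodes leads from it to $b$. So $b$ is a descendant of that node, and hence of $x_j$. ∎

## Appendix B: Missing Proofs

### B.1 Proof of Theorem 4

Put $\mu=h/N$ and $c=4N^{-1/30}$. If $c>1$, the claimed bound exceeds 1, so assume $c\le1$.

Fix distinct $a,b\in F$. For a fixed path $\pi$ starting at $a$, regarded as a node set, define
$$\varphi_\pi(u)=\Pr[b\sim u,\ b\not\sim\pi]\quad(u\in F),\qquad\bar\varphi_\pi=\frac1N\sum_{u\in F}\varphi_\pi(u).$$
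These are unconditional probabilities, and they can only decrease when $\pi$ is extended. Call $u$ *low for $\pi$* if $\varphi_\pi(u)<c$ and $\bar\varphi_\pi\ge2c$.

**Step 1: at most $2/c^2$ nodes are low for any one path.** Let $f=\varphi_\pi-\bar\varphi_\pi$. Since $\sum_uf(u)=0$, we may subtract a constant from all the probabilities in the next sum. Flatness then gives
$$\mathbb E\sum_K\Big(\sum_{u\in K\cap F}f(u)\Big)^2=\sum_{u,v\in F}f(u)f(v)\Pr[u\sim v]\le\|f\|_2^2+\frac{\|f\|_1^2}N\le2\|f\|_2^2 .$$
By Cauchy–Schwarz,
$$\|f\|_2^2=\sum_uf(u)\varphi_\pi(u)=\mathbb E\Big[\sum_{u\in K_b\cap F}f(u);\ b\not\sim\pi\Big]\le\sqrt2\,\|f\|_2 .$$
So $\|f\|_2^2\le2$, and the claim follows.

**Step 2: few search paths have large $\bar\varphi$.** Run the random search from $a$. Call $u\in F\setminus\{a,b\}$ *bad* if $u\sim a$ and $\bar\varphi_{\Gamma_u}\ge2c$. We show that the expected number of bad nodes is at most $(4/c)^{15}$.

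Since $\varphi_{\Gamma_u}(u)=0$, a bad node $u$ has a shortest prefix $\pi(u)$ of $\Gamma_u$ with $\varphi_{\pi(u)}(u)<c$. Then $u$ is low for $\pi(u)$. Both badness and $\pi(u)$ depend only on $\Gamma_u$. By Step 1, at most $2/c^2$ bad nodes have $\pi(u)=(a)$.

For any other bad node, condition on $\Gamma_u=\gamma$. Let $x$ be the last node of $\pi(u)$. Let $S_1$ consist of the nodes of $\gamma$ before $x$, and let $S_2$ consist of the remaining ones. The leaf $b$ is not on $\gamma$.

By the minimality of $\pi(u)$, an unconditioned sample has $b\sim u$ and $b\not\sim S_1$ with probability at least $c$. On that event, stop a path from $b$ to $u$ when it first meets $\gamma$. This shows that $b\sim S_2$ and $b\not\sim S_1$ hold in $G'$. By Lemmas A.3 and A.4, $b$ is a descendant of $x$ with conditional probability at least $(c/4)^{13}$. In that case $\pi(u)$ is a prefix of $\Gamma_b$.

Now fix an outcome of the search, and consider all bad $u$ for which $\pi(u)$ is a prefix of $\Gamma_b$. All of them are low for the longest of these prefixes, so there are at most $2/c^2$ of them. Taking expectations,
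$$\mathbb E\,\#\{\text{bad nodes}\}\le\frac2{c^2}\Big(1+\Big(\frac4c\Big)^{13}\Big)\le\Big(\frac4c\Big)^{15}.$$

**Step 3: the remaining paths are unlikely to miss a heavy $K_b$.** Suppose $\bar\varphi_\gamma<2c$. By Markov's inequality,
$$\Pr[K_b\text{ is heavy},\ b\not\sim\gamma]\le2c/\mu.$$
This event is the same in $G$ and in $G'$. Lemmas A.4(a) and A.2 therefore give
$$\Pr[K_b\text{ is heavy},\ b\not\sim a\mid\Gamma_u=\gamma]\le(2c/\mu)^{1/11}.$$
Together with Step 2, this yields
$$\sum_{u\in F\setminus\{a,b\}}\Pr[u\sim a,\ a\not\sim b,\ K_b\text{ is heavy}]\le(4/c)^{15}+N(2c/\mu)^{1/11}.$$

Sum over the ordered pairs $(a,b)$. If two components are heavy, the event on the left holds for at least $2h^2(h-1)\ge h^3$ triples $(a,b,u)$. Hence
$$\mathrm{def}(F)\le\mu^{-3}\Big(N^{-1/2}+(8/\mu)^{1/11}N^{-1/330}\Big)\le3\mu^{-4}N^{-1/330}.\qquad∎$$

### B.2 Proof of Lemma 5

Let $L^+\subseteq B$ be any set of $w+1$ nodes. By repeated use of $(\ast)$, all but at most $N^{N(N+1)}=\beta w/4$ of its nodes can be split into sets $H$ of size $N+1$, each with pairwise connection probabilities in an interval of length $1/N$. For $v\in H$, the set $H\setminus\{v\}$ is flat, so its defect is at most $\delta$.

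Fix such a set $H$ and a sample. Suppose $v\in H$ lies in a large branch that is light for $H\setminus\{v\}$. That branch contains at most $2h$ nodes of $H$.

By Lemma 2, the large branches with at most $2h$ nodes of $H$ have a subfamily with the same union that covers each node at most twice. This subfamily has at most $2/\beta$ members, so its union contains at most $4h/\beta$ nodes of $H$. Therefore
$$\sum_{v\in H}\mathrm{sp}_{H\setminus\{v\}}(v)\le4h/\beta,$$
and at most $4h/(\beta\delta)=\beta N/4$ terms of this sum exceed $\delta$.

So $L^+\setminus\{v\}$ serves $v$ for all but a $\beta/2$ fraction of the nodes $v\in L^+$. Choosing $L$ uniformly and then $v\in B\setminus L$ uniformly is the same as choosing $L^+$ uniformly and then $v\in L^+$ uniformly. Hence the expected number of unserved nodes is at most $w+\beta|B|/2\le\beta|B|$. ∎

### B.3 Proof of Theorem 1

**Running time.** Put $\Lambda_0=w^N$. Since $N=(1/\epsilon)^{O(1/\rho)}$, we have $\Lambda_0=2^{(1/\epsilon)^{O(1/\rho)}}$. The blocks of one round are disjoint, and each creates at most $\Lambda_0$ hubs. Moreover $(2/\delta)^D\le(2/\delta)n^{\rho/2}$, so there are $O(\delta^{-1}n^{\rho/2}\log^2n)$ rounds in total.

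Take $|\mathcal R|=O(\delta^{-2}\log(n\Lambda_0))$. By Hoeffding's inequality, all estimates in all rounds are within $\delta$ with probability at least $1-n^{-2}$.

For each sample, build the spanning forest and a lowest-common-ancestor structure in $O(m+n)$ time. For a block $B$, restrict the forest to the paths between nodes of $B$ and suppress the nodes of degree 2. This gives a forest of size $O(|B|)$ in $O(|B|\log n)$ time, and its branches have the same nonempty intersections with $B$.

For each $F$, a constant number of traversals of this small forest finds the heavy components and all nodes lying in a light and large branch. The pieces are found in the same way. A round therefore costs $O(|\mathcal R|\,\Lambda_0(m+n)\log n)$. Since $\log^4n=O(\rho^{-4}n^{\rho/2})$, the bounds on time and label size follow.

For the rest of the analysis, replace any estimate whose error exceeds $\delta$ by the true value. This changes the execution with probability at most $n^{-2}$.

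**Upper bound on $\widetilde P$.** Every hub created in Step 4 or Step 5 has defect at most $3\delta$. By (1),
$$\widetilde P(u,v)\le\Pr[u\sim v]+5\delta.$$

**Lower bound on $\widetilde P$.** The private hubs handle $u=v$. Call a pair $u\ne v$ *settled* once $\widetilde P(u,v)\ge\Pr[u\sim v]-6\delta$. Suppose $u$ and $v$ lie in a common block $B$. We claim that, with conditional probability at least $\delta/2$, they are settled in this round or share a block in the next.

- If Step 4 applies, the hub $(\{v\},1)$ settles them.
- Suppose Step 5 applies and they lie in the same piece with probability at least $\delta$. Then the coin and $R^*$ keep them together with probability at least $\delta/2$.
- Suppose Step 5 applies and they lie in the same piece with probability less than $\delta$. A node served by $L$ is not in $B_0$. By Lemma 5 and Markov's inequality, with probability at least $1/4$ the coin shows tails and $|B_0|\le2\beta|B|$. If $u,v\in B_0$, they then stay together. Otherwise one of them, say $v$, has $\mathrm{sp}_F(v)\le3\delta$ for a created hub. By (3),
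$$\Pr[u\sim v]\le a_F(u)a_F(v)+4\delta\le\widetilde P(u,v)+6\delta.$$

This proves the claim. Block sizes are multiplied by at most $2\beta$ in each round, so no block contains two nodes after $D$ rounds. Each run thus settles the pair with probability at least $(\delta/2)^D$, and all runs fail with probability at most $n^{-4}$. A union bound over the pairs, together with $6\delta\le\epsilon$, completes the proof. ∎

### B.4 Proof of Lemma 8

In this proof let $\mu=\delta^2/8$, $N=(3/(\delta\mu^4))^{330}$, $h=\mu N$ and $\Delta=N^{N^2}$. Suppose that such a sequence exists. Its inequalities force the nodes $v_i$ to be distinct.

By $(\ast)$, some $N$ of them form a flat set $F$, and $\mathrm{def}(F)\le\delta$ by Theorem 4. Choose a set $I$ of at least $\delta N$ indices such that the nodes $v_i$, $i\in I$, belong to $F$ and their values $a_F(v_i)$ differ by at most $\delta$. Let $j=\max I$.

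By Lemma 2, in every sample the light branches containing $c_j$ are covered by at most two of them. So their union contains fewer than $4h$ nodes of $F$. Hence some $i\in I\setminus\{j\}$ satisfies
$$\Pr[c_j,v_i\text{ lie in a common light branch}]\le\frac{4h}{\delta N/2}=\delta.$$
Using (2) and then (1),
$$\tau\le\Pr[c_j\sim v_i]\le a_F(c_j)a_F(v_i)+\delta\le a_F(c_j)a_F(v_j)+2\delta\le\Pr[c_j\sim v_j]+3\delta<\tau,$$
a contradiction. ∎

## References

[1] F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. FOCS 2023.

[2] N. Alon, I. Benjamini, A. Stacey. Percolation on finite graphs and isoperimetric inequalities. *Ann. Probab.* 32, 2004.

[3] A. Badanidiyuru, J. Vondrák. Fast algorithms for maximizing submodular functions. SODA 2014.

[4] J. van den Berg, O. Häggström, J. Kahn. Some conditional correlation inequalities for percolation and related processes. *Random Structures & Algorithms* 29, 2006.

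[5] J. van den Berg, H. Kesten. Inequalities with applications to percolation and reliability. *J. Appl. Probab.* 22, 1985.

[6] M. Ceccarello, C. Fantozzi, A. Pietracaprina, G. Pucci, F. Vandin. Clustering uncertain graphs. *PVLDB* 11(4), 2017.

[7] E. Cohen, E. Halperin, H. Kaplan, U. Zwick. Reachability and distance queries via 2-hop labels. *SIAM J. Comput.* 32, 2003.

[8] P. Easo, T. Hutchcroft. Supercritical percolation on finite transitive graphs I: Uniqueness of the giant component. arXiv:2112.12778.

[9] G. Fabiański, M. Pilipczuk, S. Siebertz, S. Toruńczyk. Progressive algorithms for domination and independence. STACS 2019.

[10] Feng. Work on polynomial decay of the critical one-arm probability, cited as reference [10] in [12].

[11] W. Feng, Y. Fu, H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523.

[12] H. Guo, X. Li, Y. Zeng. Quasi-multiplicativity and scaling relations in three-dimensional critical percolation. arXiv:2612.50439.

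[13] K. Han. Approximation algorithms for probabilistic graphs. arXiv:1807.01191.

[14] K. Han, F. Gui, X. Xiao, J. Tang, Y. He, Z. Cao, H. Huang. Efficient and effective algorithms for clustering uncertain graphs. *PVLDB* 12(6), 2019.

[15] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[16] D. Hochbaum, D. Shmoys. A best possible heuristic for the $k$-center problem. *Math. Oper. Res.* 10, 1985.

[17] T. Hutchcroft. Power-law bounds for critical long-range percolation below the upper-critical dimension. *Probab. Theory Related Fields* 181, 2021.

[18] P. Indyk, R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. STOC 1998.

[19] R. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10, 1989.

[20] A. Khan, F. Bonchi, A. Gionis, F. Gullo. Fast reliability search in uncertain graphs. EDBT 2014.

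[21] A. Rubinstein. Hardness of approximate nearest neighbor search. STOC 2018.
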